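# The Price of Explaining Rejections in Selection of the Best Policy under Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who selects one policy for a heterogeneous population may have to say why every other policy was rejected: it is unfair, or it is worse on average. The asymptotically optimal algorithm of Zhu, Wu and Zheng (2026) for selection under subpopulation fairness constraints certifies only that one of the two reasons holds. We determine the worst-case factor by which the optimal high-confidence sample complexity grows when a correct reason must be named. Under per-subpopulation thresholds, the factor is exactly $e/(e-1)$ for Bernoulli outcomes and exactly $128/(33\sqrt{33}-79)\approx1.158$ for Gaussian outcomes. Under quota constraints it is exactly $2$. Under variance constraints it is exactly $(3-2q_{\min})^2$ for Gaussian outcomes, where $q_{\min}$ is the smallest subpopulation weight, and it is unbounded for Bernoulli outcomes.

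## 1 Introduction

A *Selection of the Best* procedure is usually judged by whether it returns the right policy. When the selection must be fair to several subpopulations, the grounds for rejecting the other policies also matter. A treatment that harms older patients calls for a different response from one that is safe but less effective.

Zhu, Wu and Zheng (2026) formulate Selection of the Best with Fairness Constraints (SBFC). They show that its optimal sample complexity at risk $\delta$ is asymptotically $T^*(\mu)\ln(1/\delta)$, attained by their T-a-S-CS algorithm. For each competitor, this algorithm tests the joint hypothesis that the competitor is feasible and better than the leader. It can therefore stop before either half of the hypothesis has been refuted. We ask how cheaply its guarantee can be strengthened to include a correct reason for every rejection. We call the ratio of the two optimal sample complexities the *price of explanation*. The same ratio measures how much joint testing can gain over the best procedure that certifies each rejection separately.

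The stronger guarantee is due to Katz-Samuels and Scott (2019), who call it *explanatory*. In their model one sample reveals a whole outcome vector, and they conjecture that the gap between the two guarantees is small. Kone, Kaufmann and Richert (2025) study the same requirement for constrained Pareto sets. Since a policy may be both infeasible and inferior, the problem has several correct answers, and the theory of Degenne and Koolen (2019) applies. That theory expresses each sample complexity as an optimization problem, but does not compare the two.

Both kinds of test also appear in constrained ranking and selection. Lee et al. (2012) allocate samples to each competitor according to its dominant reason for rejection. Hunter and Pasupathy (2013) use the joint event, whose rate is the sum of two separate rates when the objective and the constraints are estimated independently. In SBFC the same subpopulation means determine both feasibility and optimality, so the joint rate can be smaller or much larger than this sum. Recent fixed-budget work treats grouped thresholds (Mukherjee and Moharir, 2026) and the cost of verifying parity (Liu et al., 2026). We know of no earlier sharp bound on the price of explanation.

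We make three contributions, summarized in Table 1.

First, for threshold constraints, we show that the evidence against a competitor splits exactly into an optimality part and a feasibility part that use disjoint samples. This bounds the price by $e/(e-1)$. We construct Bernoulli instances with two subpopulations on which no algorithm can improve this constant.

Second, for Gaussian outcomes, we reduce the calculation of $T^*(\mu)$ to a one-dimensional minimization and find the exact worst-case price.

Third, we treat the generalized fairness sets of Zhu, Wu and Zheng. The price has a sharp constant bound for quota constraints and for Gaussian variance constraints. It can grow linearly with the number of policies for Bernoulli variance constraints and for general convex constraints.

| Fairness set | Gaussian | Bernoulli |
|---|---|---|
| Thresholds, or monotone and convex | $128/(33\sqrt{33}-79)$ | $e/(e-1)$ |
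| Quotas, or monotone | $2$ | $2$ |
| Variance bound | $(3-2q_{\min})^2$ | $\infty$ |
| Convex | $\infty$ | $\infty$ |

*Table 1: Supremum of the price of explanation, over instances with any number of policies.*

Section 2 defines the problem and gives an example. Section 3 treats threshold constraints, and Section 4 treats their generalizations. The proofs are in the appendix.

## 2 Problem and Framework

Section 2.1 defines explanatory algorithms. Section 2.2 gives the two sample complexities that we compare, and Section 2.3 shows how they can differ.

### 2.1 The SBFC Problem with Explanations

There are $K\ge2$ policies and $L\ge2$ subpopulations, with weights $q_l>0$ that sum to one. For $y\in\mathbb R^L$, write $\bar y=\sum_lq_ly_l$. At each step, an algorithm chooses a pair $(k,l)$ and observes an independent outcome with unknown mean $\mu_{k,l}\in I$.

Outcomes are either Bernoulli, with $I=(0,1)$, or Gaussian with a common known variance, with $I=\mathbb R$. Let $\mathrm d(x,y)$ be the Kullback–Leibler divergence between the distributions with means $x$ and $y$. In the Gaussian case we choose units so that $\mathrm d(x,y)=(x-y)^2$.

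The fairness set $\mathcal M\subseteq I^L$ is nonempty and equals the closure, in $I^L$, of its interior. Policy $k$ is *feasible* if $\mu_k=(\mu_{k,1},\dots,\mu_{k,L})\in\mathcal M$. The basic SBFC problem uses the *threshold set* $\{y:y_l\ge C\text{ for all }l\}$. We call $\mathcal M$ *monotone* if $y\in\mathcal M$ and $y\le y'\in I^L$ imply $y'\in\mathcal M$.

Let $k^*(\mu)$ be the feasible policy with the largest $\bar\mu_k$, or $0$ if none is feasible. Let $\mathcal S$ consist of the instances with no feasible policy, together with those in which $k^*$ is unique and $\mu_{k^*}$ is interior to $\mathcal M$. An algorithm is *$\delta$-PAC* if, on every instance in $\mathcal S$, it stops at an almost surely finite time $\tau_\delta$ and returns $k^*$ with probability at least $1-\delta$.

**Definition 1.** A *report* consists of a selection $\hat k$ and one reason for each policy $k\ne\hat k$. The reason *infeasible* asserts that $\mu_k\notin\mathcal M$. The reason *inferior*, available when $\hat k\neq0$, asserts that $\bar\mu_k<\bar\mu_{\hat k}$. A $\delta$-PAC algorithm is *explanatory* if, on every instance in $\mathcal S$, it returns a report whose selection and reasons are all correct with probability at least $1-\delta$.

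### 2.2 Lower Bounds on Sample Complexity

If no policy is feasible, the selection already implies every reason, and the price is one. From now on, we assume that $\mu\in\mathcal S$ and $k^*(\mu)=1$.

For sample sizes $n\in\mathbb R_+^L$, let $|n|=\sum_ln_l$ and $D_k(n,y)=\sum_ln_l\,\mathrm d(\mu_{k,l},y_l)$. We write $u$ for the sample sizes of policy 1. For $k\ge2$, define
$$
\begin{aligned}
W(u)&=\inf_{x\notin\mathcal M}D_1(u,x), &
O_k(u,n)&=\inf_{\bar y\ge\bar x}\{D_1(u,x)+D_k(n,y)\},\\
F_k(n)&=\inf_{y\in\mathcal M}D_k(n,y), &
J_k(u,n)&=\inf_{y\in\mathcal M,\ \bar y\ge\bar x}\{D_1(u,x)+D_k(n,y)\}.
\end{aligned}
$$
Here $W$ is the evidence that policy 1 is feasible. The quantities $F_k$, $O_k$ and $J_k$ are the evidence that policy $k$ is infeasible, is inferior, and is at least one of the two. All four functions are nondecreasing and positively homogeneous. Set
$$
T^*(\mu)=\inf\Big\{|u|+\sum_{k\ge2}|n_k|:\ W(u)\ge1,\ J_k(u,n_k)\ge1\ \ \forall k\ge2\Big\},\tag{1}
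$$
$$
T^{E}(\mu)=\inf\Big\{|u|+\sum_{k\ge2}|n_k|:\ W(u)\ge1,\ \max\{O_k(u,n_k),F_k(n_k)\}\ge1\ \ \forall k\ge2\Big\}.\tag{2}
$$
Equation (1) is the characteristic time of Zhu, Wu and Zheng, written with sample sizes in place of proportions.

**Theorem 2** (consequence of Degenne and Koolen, 2019). *Every explanatory $\delta$-PAC algorithm satisfies*
$$
\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\ge T^E(\mu),
$$
*and there is one for which this ratio converges to $T^E(\mu)$ at every instance. The same holds for $\delta$-PAC algorithms with $T^*(\mu)$ in place of $T^E(\mu)$.*

Appendix A states the cited result and applies it. We define the **price of explanation** as
$$
\rho(\mu)=T^E(\mu)/T^*(\mu)\ge1.
$$
By Theorem 2, a lower bound on $\rho$ applies to every explanatory algorithm, and an upper bound is achieved by one.

For threshold sets, $F_k$ is linear, so it is best to put all of its samples on one failing subpopulation. Hence $T^E$ is unchanged if each finding of infeasibility must also name a subpopulation that fails.

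### 2.3 Rejecting a Policy without Knowing Why

**Example 3.** Take Gaussian outcomes, $K=L=2$, equal weights and threshold $C=0$. Let $\mu_1=(1.25,1.25)$ and $\mu_2=(-0.6,1.1)$, so that policy 2 is both infeasible and inferior. Table 2 lists the cheapest allocation for each conclusion, calculated from Lemma 6 below.

| Conclusion about policy 2 | $u$ | $n_2$ | Total |
|---|---|---|---|
| Infeasible | $(0.64,0.64)$ | $(2.78,0)$ | $4.06$ |
| Inferior | $(1,1)$ | $(1,1)$ | $4.00$ |
| Infeasible or inferior | $(0.64,0.64)$ | $(1.78,0.43)$ | $3.49$ |

*Table 2: Sample sizes in Example 3, in units of $\ln(1/\delta)$.*

The samples that verify the feasibility of policy 1 are too few to make a cheap comparison possible. The joint test nevertheless draws about half of its evidence from this comparison, and the rest from the violation. Neither part alone supports a reason.

## 3 The Price of Explanation under Threshold Constraints

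The upper bounds in this section hold for every monotone convex $\mathcal M$, and the lower bounds use threshold sets. Section 3.1 decomposes the joint evidence. Sections 3.2 and 3.3 derive the two sharp constants.

### 3.1 Splitting the Joint Evidence

Relaxing one constraint at a time shows that, for every $\mathcal M$,
$$
J_k(u,n'+n'')\ge O_k(u,n')+F_k(n'').\tag{3}
$$
For monotone convex sets, some division of the samples gives equality.

**Lemma 4.** *Let $\mathcal M$ be monotone and convex, and let $u$ and $n$ have positive entries. There are $n',n''\ge0$ with $n'+n''=n$ and*
$$
J_k(u,n)=O_k(u,n')+F_k(n'').
$$

The proof is in Appendix B.1. In the closest alternative instance, both constraints push the competitor's means upward. We divide the samples in each subpopulation in proportion to the two Lagrange multipliers.

### 3.2 Bernoulli Outcomes

**Theorem 5.** *If $\mathcal M$ is monotone and convex, then $\rho(\mu)\le e/(e-1)$ for either outcome family. Over Bernoulli instances with threshold constraints and two equally weighted subpopulations, the supremum of $\rho$ equals $e/(e-1)$.*

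The proof is in Appendix B.2. By Lemma 4, problem (1) is a fractional version of problem (2), in which a competitor may be rejected partly for each reason. We round the fractions with one random threshold. This device is standard for prize-collecting problems (see Williamson and Shmoys, 2011, Chapter 5). The lower bound has the rent-or-buy structure that produces the same constant in Karlin et al. (1994): each additional sample of policy 1 saves exactly one sample of feasibility testing.

### 3.3 Gaussian Outcomes

Define the effective sample size for estimating a population average by
$$
N(u)=\min\Big\{\sum_lu_lz_l^2:\bar z=1\Big\}=\Big(\sum_lq_l^2/u_l\Big)^{-1}.
$$
The function $N$ is superadditive, $N(u)\le|u|$, and $N(tq)=t$. For $k\ge2$, let
$$
\Delta_k=\bar\mu_1-\bar\mu_k,\qquad a_k=(\Delta_k)_+^{-2},\qquad b_k=\inf\{|n|:F_k(n)\ge1\}.
$$
At least one of $a_k$ and $b_k$ is finite. Let $\phi_k(x)=a_kx/(x-a_k)$ for $x>a_k$, and $\phi_k(x)=\infty$ otherwise.

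**Lemma 6.** *For Gaussian outcomes and monotone convex $\mathcal M$,*
$$
T^E=\inf_{u>0,\,W(u)\ge1}\Big\{|u|+\sum_{k\ge2}c_k(N(u))\Big\},\qquad
T^*=\inf_{u>0,\,W(u)\ge1}\Big\{|u|+\sum_{k\ge2}\hat c_k(N(u))\Big\},
$$
*where $c_k=\min\{b_k,\phi_k\}$. If $a_k<b_k<\infty$ and $s_k=\sqrt{b_k/a_k}$, then*
$$
\hat c_k(x)=
\begin{cases}
b_k-(s_k-1)^2x,& x\le a_ks_k/(s_k-1),\\
\phi_k(x),&\text{otherwise}.
\end{cases}
$$
*In all other cases, $\hat c_k=c_k$.*

The proof is in Appendix C.1. Thus joint testing replaces the cost $c_k$ of the cheaper reason by its convex envelope.

For threshold sets, $b_k=(C-\min_l\mu_{k,l})_+^{-2}$. The cheapest admissible $u$ with a given effective size has the form $u_l=\max\{(\mu_{1,l}-C)^{-2},tq_l\}$. Both characteristic times are therefore minima over the single variable $t$, and no quadratic program is needed.

**Theorem 7.** *For Gaussian outcomes and monotone convex $\mathcal M$,*
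$$
\rho(\mu)\le\frac{128}{33\sqrt{33}-79}=1.1576\ldots
$$
*Equality holds for an instance with threshold constraints and $K=L=2$.*

The proof is in Appendix C.2. The extremal instance is close to Example 3. The main work is to show that further competitors, whatever their gaps, cannot increase the ratio.

## 4 Generalizations of the Fairness Constraints

We first remove convexity, and then monotonicity.

### 4.1 Quota Constraints

A quota requires that at least a given number of subpopulations reach the threshold. Such a set is monotone, but usually not convex.

**Theorem 8.** *If $\mathcal M$ is monotone, then $\rho(\mu)\le2$. For each outcome family, the supremum of $\rho$ over quota constraints equals $2$.*

The proof is in Appendix D.1. In the extremal instances, becoming feasible requires a large change in one subpopulation, while becoming optimal requires a small change in all of them. These changes are nearly orthogonal, so the same samples count toward both reasons.

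### 4.2 Variance and Other Convex Constraints

Call $\mathcal M\subseteq\mathbb R^L$ a *dispersion set* if it is convex, is invariant under adding multiples of $\mathbf 1$, has $0$ in its interior, and has bounded intersection with $\{\bar y=0\}$. The variance constraint $\sum_l(y_l-\bar y)^2\le C_{\rm var}$ of Zhu, Wu and Zheng is an example. So are bounds on the range and on the mean absolute deviation.

**Theorem 9.**

(a) *For Gaussian outcomes, suppose that $\mathcal M$ is convex and $\mathcal M+t\mathbf 1\subseteq\mathcal M$ for all $t\ge0$. Then $\rho(\mu)\le(3-2q_{\min})^2$. For every fixed $q$ and every fixed dispersion set, this bound is the supremum over $K$ and $\mu$.*

(b) *For Bernoulli outcomes, two equally weighted subpopulations and the variance constraint $|y_1-y_2|\le1/2$, we have $\sup_\mu\rho(\mu)\ge(K-1)/16$.*

**Theorem 10.** *For Gaussian outcomes and any convex $\mathcal M$, we have $\rho(\mu)\le4K+8\sqrt K$. With $L=2$, the supremum of $\rho$ over half-planes $\mathcal M$ is at least $4(K-1)$.*

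Both theorems are proved in Appendix D.2. The larger prices come from cancellation. Under a dispersion constraint, a feasible policy with a high average must perform well in every subpopulation. Poor performance in one subpopulation therefore rules a policy out. To learn which reason applies, one must sample the other subpopulations too.

When $L=2$, requiring equal sample sizes within each policy changes either characteristic time by a factor of at most two. Theorem 10 therefore also shows that no constant bounds the gap in the vector-observation model of Katz-Samuels and Scott (2019).

### 4.3 Conclusion

For monotone fairness requirements, the guarantee of T-a-S-CS can be made explanatory at a small constant cost, and the constants above cannot be reduced. For requirements that compare subpopulations with one another, joint testing can save a factor of order $K$, and no explanatory algorithm can keep this saving. All of these statements concern the leading term as $\delta\to0$. We do not determine the price at a fixed risk level.

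## A Proof of Theorem 2

We use the following result of Degenne and Koolen (2019). Consider finitely many arms in a sub-Gaussian one-parameter exponential family, a set of instances, and a finite set of answers, at least one of which is correct for each instance. Let $\neg r$ be the set of instances for which answer $r$ is wrong, and let
$$
D(\mu)=\max_{r\text{ correct for }\mu}\ \max_{w}\ \inf_{\lambda\in\neg r}\sum_iw_i\,\mathrm d(\mu_i,\lambda_i),
$$
where $w$ ranges over probability vectors. Every algorithm that errs with probability at most $\delta$ on all instances has $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\ge1/D(\mu)$. Their Sticky Track-and-Stop algorithm has this error guarantee and attains the limit.

Take the $KL$ pairs $(k,l)$ as arms and $\mathcal S$ as the set of instances. For $\lambda\in\mathcal S$, the selection 1 is wrong exactly when $\lambda_1\notin\mathcal M$, or when some $k\ge2$ has both $\lambda_k\in\mathcal M$ and $\bar\lambda_k\ge\bar\lambda_1$. A report that selects 1 is wrong exactly when $\lambda_1\notin\mathcal M$ or one of its reasons fails.

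Each of these conditions defines a set contained in the closure of its interior. The set $\mathcal S$ is dense, since it contains all instances with distinct averages and no row on the boundary of $\mathcal M$. By continuity, the restriction to $\mathcal S$ therefore changes none of the infima, which are $W$, $J_k$, $F_k$ and $O_k$. A reason that is false for $\mu$ has evidence zero. Homogeneity now identifies $1/D(\mu)$ with (1) when the answers are selections, and with (2) when they are reports. ∎

## B Proof of the Splitting and Rounding Results

By monotonicity, the infimum in (1) can be restricted to allocations with positive entries. We do so in all upper bounds on $\rho$.

### B.1 Proof of Lemma 4

**First-order conditions.** This step uses only the convexity of $\mathcal M$. The objective defining $J_k$ is smooth and convex, and it tends to infinity as $(x,y)$ leaves the compact subsets of $I^{2L}$. It therefore has a minimizer $(x^*,y^*)$.

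The constraint $\bar y\ge\bar x$ can hold strictly, so it has a Lagrange multiplier $\alpha\ge0$. Hence there is a vector $\beta$ such that
$$
\begin{gathered}
\nabla_xD_1(u,x^*)=-\alpha q,\qquad \nabla_yD_k(n,y^*)=\alpha q+\beta,\\
\alpha(\bar y^*-\bar x^*)=0,\qquad \langle\beta,y-y^*\rangle\ge0\quad\text{for all }y\in\mathcal M.
\end{gathered}\tag{4}
$$

**Splitting.** Monotonicity of $\mathcal M$ gives $\beta\ge0$. Put
$$
n'_l=n_l\,\frac{\alpha q_l}{\alpha q_l+\beta_l},\qquad n''=n-n',
$$
with $0/0=0$. Then $\nabla_yD_k(n',y^*)=\alpha q$ and $\nabla_yD_k(n'',y^*)=\beta$.

By (4), the pair $(x^*,y^*)$ satisfies the first-order conditions for $O_k(u,n')$, and $y^*$ satisfies those for $F_k(n'')$. Both problems are convex, so these points are minimizers. The two minimum values add up to $J_k(u,n)$. ∎

### B.2 Proof of Theorem 5

**Upper bound.** Take an allocation that is feasible in (1), and split each $n_k$ by Lemma 4. Let $\theta_k=\min\{1,O_k(u,n'_k)\}$, so that $F_k(n''_k)\ge1-\theta_k$.

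Draw $U$ uniformly from $[1/e,1]$, and give policy 1 the allocation $u/U$. Give policy $k$ the allocation $n'_k/\theta_k$ if $U\le\theta_k$, and $n''_k/(1-\theta_k)$ otherwise. By monotonicity and homogeneity, the result is feasible in (2).

The density of $U$ is $r=e/(e-1)$. Therefore
$$
\mathbb E[1/U]=r,\qquad \mathbb P(U\le\theta_k)\le r\theta_k,\qquad \mathbb P(U>\theta_k)\le r(1-\theta_k).
$$
The expected total size is at most $r(|u|+\sum_k|n_k|)$, which proves $T^E\le rT^*$.

**Construction.** Fix $K\ge3$. Let $h=(e-1)/(K-2)$ and $A_k=1+(k-2)h$ for $2\le k\le K$. For small $\varepsilon>0$, take $q=(1/2,1/2)$, threshold $C=\varepsilon$, and
$$
\mu_1=(1/2,1/2),\qquad \mu_k=(z_k,\ 1-z_k-2\Delta_k),\qquad \Delta_k=\varepsilon/\sqrt{A_k}.
$$
Set $z_2=2\varepsilon$, so that policy 2 is feasible. For $k\ge3$, choose $z_k\in(0,\varepsilon)$ with $\mathrm d(z_k,\varepsilon)=2\varepsilon^2/h$. This is possible because $\mathrm d(0+,\varepsilon)\ge\varepsilon$.

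Write $V=1/(2\varepsilon^2)$. Then $F_2=0$, and for $k\ge3$ the evidence $F_k$ equals the sample size in the first subpopulation divided by $hV$.

**Cost with explanations.** Lowering $\mu_1$ by the vector $2\Delta_k(u_2,u_1)/|u|$ lowers its average by $\Delta_k$. Since $\mathrm d(1/2,1/2-t)=2t^2+O(t^4)$, we have, uniformly in the allocation as $\varepsilon\to0$,
$$
O_k(u,n)\le(1+o(1))\frac{8\Delta_k^2u_1u_2}{|u|}\le(1+o(1))\frac{|u|}{A_kV}.
$$
In an allocation that is feasible in (2), let $k$ be the largest index with $O_k\ge1$. Such an index exists because $F_2=0$. Every later policy needs at least $hV$ samples. The total size is thus at least $(1-o(1))V[A_k+(K-k)h]$, and the bracket equals $e$. Hence $T^E\ge(e-o(1))V$.

**Cost without explanations.** Fix $\eta\in(0,1)$, and put $u=(1-\eta)^{-2}Vq$ and $n'_k=\varepsilon^{-3/2}(1,1)$. For small $\varepsilon$, we have $W(u)\ge1$. If $\bar y\ge\bar x$, one of two cases holds.

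- *Case 1: $\bar x\le1/2-(1-\eta)\Delta_k$.* Pinsker's inequality and Jensen's inequality give $D_1(u,x)\ge2V\Delta_k^2=1/A_k$.
- *Case 2: $y_l\ge\mu_{k,l}+\eta\Delta_k$ for some $l$.* On the interval $[\mu_{k,l},\mu_{k,l}+\eta\Delta_k]$, we have $t(1-t)\le5\varepsilon$. The identity
$$
\mathrm d(x,y)=\int_x^y\frac{t-x}{t(1-t)}\,dt\tag{5}
$$
then gives $D_k(n'_k,y)\ge\varepsilon^{-3/2}\eta^2\Delta_k^2/(10\varepsilon)$, which tends to infinity.

Hence $O_k(u,n'_k)\ge1/A_k$ for small $\varepsilon$. By (3), adding $n''_k=(hV(1-1/A_k),0)$ gives $J_k\ge1$. Therefore
$$
\frac{T^*}{V}\le(1-\eta)^{-2}+\sum_{k=3}^Kh\Big(1-\frac1{A_k}\Big)+o(1).
$$
Let $\varepsilon\to0$, then $\eta\to0$, and then $K\to\infty$. The right side tends to $1+\int_1^e(1-1/t)\,dt=e-1$. ∎

## C Proof of the Gaussian Threshold Results

### C.1 Proof of Lemma 6

Moving a population average by $t$ under allocation $n$ has minimum cost $N(n)t^2$. Thus, with $x=N(u)$ and $p=|n|$,
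$$
O_k(u,n)=\frac{xN(n)}{a_k(x+N(n))}\le\frac{xp}{a_k(x+p)},\tag{6}
$$
with equality when $n=pq$. The cheapest way to obtain $O_k\ge1$ therefore costs $\phi_k(x)$. This proves the formula for $T^E$.

By (3), Lemma 4 and (6), the infimum of $|n|$ subject to $J_k(u,n)\ge1$ is
$$
\hat c_k(x)=\inf_{p\ge0}\Big\{p+b_k\Big(1-\frac{xp}{a_k(x+p)}\Big)_+\Big\},\tag{7}
$$
where $\infty\cdot0=0$. This equals $\phi_k(x)$ if $b_k=\infty$, and it equals $b_k$ if $b_k\le a_k$. In both cases it equals $c_k(x)$.

In the remaining case, the objective is convex in $p$. Without the positive part, its minimum is $b_k-(s_k-1)^2x$, attained at $p=(s_k-1)x$. The inner bracket is nonnegative there exactly when $x\le a_ks_k/(s_k-1)$. For larger $x$, the minimum in (7) occurs where the bracket vanishes, at $p=\phi_k(x)$. ∎

### C.2 Proof of Theorem 7

Define
$$
\kappa=\max_{1\le s\le2}\frac{(s-1)^2(4-s^2)}4=\frac{207-33\sqrt{33}}{128}=0.13616\ldots
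$$
The maximum is attained at $s_0=(1+\sqrt{33})/4$, and the constant in the theorem is $1/(1-\kappa)$. With $\psi(s)=s^2/(4-s^2)$, we have for $1\le s<2$
$$
(s-1)^2/\kappa\le1+\psi(s),\tag{8}
$$
$$
(s-1)^2/\kappa\le\tfrac32\,\psi(s).\tag{9}
$$
Inequality (8) restates the definition of $\kappa$. For (9), the function $(s-1)^2/\psi(s)$ is largest when $s^3=4$, where it equals $(4^{1/3}-1)^3<0.203<3\kappa/2$.

**Lemma 11.** *Consider finitely many pairs $a_k\in(0,\infty]$ and $B_k\in(0,\infty)$. Let $H_k(x)=(B_k-\phi_k(x))_+$. If*
$$
\sum_kH_k(x)\le x-1\quad\text{for all }x\ge1,\tag{10}
$$
*then $\sum_k(\sqrt{B_k/a_k}-1)_+^2\le\kappa\,(1+\sum_kB_k)$.*

*Proof.* Let $\gamma_k=(\sqrt{B_k/a_k}-1)_+^2/\kappa-B_k$. We must show that $\sum_k\gamma_k\le1$. Removing an index preserves (10), so we may assume that every $\gamma_k$ is positive. In particular, $a_k<B_k$.

**Step 1: A bound for each index.** We claim that
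$$
\gamma_k\le2H_k(x_k),\qquad\text{where }x_k=\max\{2a_k,3/2\}.\tag{11}
$$
Drop the index, and regard $\gamma$ as a function of $B$ with $a$ fixed. This function is convex, and $\gamma(0)=0$. At each value of $B$, write $s=\sqrt{B/a}$.

At $B^-=\phi(x)$, we have $s^2=x/(x-a)\le2$ and $B^-=x(s^2-1)$. Therefore
$$
\frac{(s-1)^2}{B^-}=\frac{s-1}{x(s+1)}\le\frac23(3-2\sqrt2)<\kappa.
$$
It follows that $\gamma\le0$ on $[0,B^-]$, so the given $B$ exceeds $B^-$.

Apply (10) at the point $\max\{2a,1\}$. This gives $B\le B^+$, where $B^+=4a-1$ if $a\ge1/2$ and $B^+=a/(1-a)$ otherwise. By convexity, (11) follows once we check that $\gamma(B^+)\le2(B^+-B^-)$. In the following cases, $s$ is evaluated at $B^+$.

- *Case 1: $a\ge3/4$.* Here $B^+=\psi(s)$ and $B^-=2a$. By (8), $\gamma(B^+)\le1\le2(2a-1)$.
- *Case 2: $1/2\le a<3/4$.* Again $B^+=\psi(s)$, so (9) gives $\gamma(B^+)\le B^+/2$. Also $B^-=3a/(3-2a)\le\frac34B^+$, because this inequality is equivalent to $(2a-1)(3-4a)\ge0$.
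- *Case 3: $a<1/2$.* Here $B^+=s^2-1<1$ and $B^-=3B^+/(3+B^+)$. Hence $2(B^+-B^-)\ge(B^+)^2/2\ge(s-1)B^+$. The inequality $\gamma(B^+)\le(s-1)B^+$ is equivalent to $(s-1)/(s(s+1))\le\kappa$. Its left side increases on $[1,\sqrt2]$ and is below $0.122$ at $\sqrt2$.

**Step 2: Summation.** If every $a_k\le3/4$, then (10) and (11) give $\sum_k\gamma_k\le2\sum_kH_k(3/2)\le1$.

Otherwise, let $j$ maximize $a_j$, and put $s=\sqrt{B_j/a_j}$ and $h=\sum_{k\ne j}H_k(2a_j)$. Each $H_k$ is nondecreasing, so (11) gives $\sum_{k\neq j}\gamma_k\le2h$.

Condition (10) at $2a_j$ gives $a_j(4-s^2)\ge1+h$. Thus $s<2$ and $B_j\ge(1+h)\psi(s)$. Since $\gamma_j>0$, inequality (9) forces $h<1/2$. Finally,
$$
\sum_k\gamma_k\le(s-1)^2/\kappa-(1+h)\psi(s)+2h.
$$
The right side is affine in $h$. It is at most $1$ at $h=0$ by (8), and at $h=1/2$ by (9). ∎

**Upper bound in Theorem 7.** Fix $u>0$ with $W(u)\ge1$. The functions $c_k$ and $\hat c_k$ are homogeneous in $(x,a_k,b_k)$, so we may measure all sample sizes in units of $N(u)$. Then $N(u)=1\le|u|$.

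For $x\ge1$, the allocation $u+(x-1)q$ has effective size at least $x$. Lemma 6 gives
$$
T^E\le|u|-1+R,\qquad R=\min_{x\ge1}\Big\{x+\sum_kc_k(x)\Big\}<\infty.
$$
The function $1+\sum_kc_k(x)$ is nonincreasing and continuous with values in $(0,\infty]$. It is at least $R$ at $x=1$, and at most $R$ at a minimizer in the definition of $R$. Choose $\xi\ge1$ at which it equals $R$, and put $B_k=c_k(\xi)\le b_k$.

For $x\le\xi$, every $H_k(x)$ is zero. For $x\ge\xi$,
$$
\sum_kH_k(x)\le\sum_k\big(c_k(\xi)-c_k(x)\big)\le(R-1)-(R-x)=x-1.
$$
Thus Lemma 11 applies, and $1+\sum_kB_k=R$.

In (7), replace $b_k$ by $B_k$ and remove the positive part. This gives $\hat c_k(1)\ge B_k-(\sqrt{B_k/a_k}-1)_+^2$. Consequently,
$$
|u|+\sum_k\hat c_k(1)\ge|u|-1+(1-\kappa)R\ge(1-\kappa)T^E.
$$
Returning to the original units and taking the infimum over $u$ gives $T^*\ge(1-\kappa)T^E$.

**Equality.** Let $N_0=4-s_0^2$ and $m=\sqrt{2/N_0}>1$. Take equal weights, $C=0$, and
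$$
\mu_1=(m,m),\qquad\mu_2=(-1/s_0,\ 2m-2+1/s_0).
$$
Then $a_2=1$ and $b_2=s_0^2$, and $W(u)\ge1$ holds exactly when $u\ge N_0q$.

Reporting infeasibility costs $N_0+s_0^2=4$. Reporting inferiority costs at least $\min_{x>1}\{x+x/(x-1)\}=4$. Hence $T^E=4$.

Since $N_0<s_0/(s_0-1)$, Lemma 6 with $u=N_0q$ gives
$$
T^*\le N_0+s_0^2-(s_0-1)^2N_0=4(1-\kappa).\qquad∎
$$

## D Proof of the Results in Section 4

For Gaussian outcomes, the Cauchy–Schwarz inequality gives, for all $x,y,\zeta\in\mathbb R^L$,
$$
\big[(\bar\mu_1-\bar x)+\langle\zeta,y-\mu_k\rangle\big]^2\le\Big(\frac1{N(u)}+\sum_l\frac{\zeta_l^2}{n_l}\Big)\big(D_1(u,x)+D_k(n,y)\big),\tag{12}
$$
with $0/0=0$. We also use the fact that $\bar y\ge\bar x$ is equivalent to
$$
(\bar\mu_1-\bar x)+\langle q,y-\mu_k\rangle\ge\Delta_k.\tag{13}
$$
In every construction below, the $K-1$ competitors have the same mean vector.

### D.1 Proof of Theorem 8

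**Upper bound.** Let $(x,y')$ be admissible for $O_k$, and let $y''\in\mathcal M$. The coordinatewise maximum $y$ of $y'$ and $y''$ lies in $\mathcal M$ and satisfies $\bar y\ge\bar x$. Each $y_l$ equals $y'_l$ or $y''_l$, so $D_k(n,y)\le D_k(n,y')+D_k(n,y'')$.

Hence $J_k(u,n)\le O_k(u,n)+F_k(n)$. Doubling an allocation that is feasible in (1) therefore makes it feasible in (2).

**Gaussian construction.** Take equal weights and $\mathcal M=\{y:\max_ly_l\ge C\}$. For $g>0$, let $\mu_k=(C-g)\mathbf 1$ for $k\ge2$, and $\mu_1=\mu_2+g\sqrt L\,e_1$. The common gap is $\Delta=g/\sqrt L$.

Raising all coordinates of $\mu_k$ by $\Delta$ shows that $O_k\le\Delta^2|n|$. Raising its least sampled coordinate by $g$ shows that $F_k\le\Delta^2|n|$. Thus $T^E\ge(K-1)/\Delta^2$.

If $y_l\ge C$ and $\bar y\ge\bar x$, the bracket in (12) with $\zeta=q+e_l/\sqrt L$ is at least $2\Delta$. Therefore
$$
J_k(u,pq)\ge\frac{4\Delta^2}{1/N(u)+(2+2L^{-1/2})/p}.
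$$
Take $u=\sqrt K\,q/\Delta^2$, which has $W(u)\ge1$ for large $K$. As $K\to\infty$, we obtain
$$
\Delta^2T^*\le\tfrac12\big(1+L^{-1/2}+o(1)\big)K,
$$
uniformly in $g$. Letting $L\to\infty$ gives $\sup\rho=2$.

**Bernoulli construction.** Use the same means with $C=1/2$, and let $g\to0$ with $K$ and $L$ fixed. By Pinsker's inequality, $T^*$ is at most half of its Gaussian value. The two alternatives used above give $\max\{O_k,F_k\}\le(2+o(1))\Delta^2|n|$. The limiting lower bound on $\rho$ is therefore the same. ∎

### D.2 Proof of Theorems 9 and 10

**A common estimate.** Let the outcomes be Gaussian and $\mathcal M$ convex. Take a positive allocation that is feasible in (1), and fix $k$. Write $n=n_k$, $N=N(u)$ and $J=J_k(u,n)\ge1$.

After halving $\alpha$ and $\beta$, conditions (4) read
$$
u_l(\mu_{1,l}-x_l^*)=\alpha q_l,\qquad n_l(y^*_l-\mu_{k,l})=\zeta_l,\qquad\zeta=\alpha q+\beta.
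$$
Put $g=\langle\beta,y^*-\mu_k\rangle$ and $z=\|\zeta\|_1$. Substituting into the objective in two ways gives
$$
\alpha\Delta_k+g=J\ge\sqrt J,\qquad J=\frac{\alpha^2}N+\sum_l\frac{\zeta_l^2}{n_l}\ge\frac{\alpha^2}N+\frac{z^2}{|n|}.\tag{14}
$$
Every $y\in\mathcal M$ satisfies $\langle\beta,y-\mu_k\rangle\ge g$. If $g>0$, sampling in proportion to $|\beta_l|$ and applying the Cauchy–Schwarz inequality gives
$$
b_k\le\|\beta\|_1^2/g^2.\tag{15}
$$

**Upper bound in Theorem 9(a).** Let $c=3-2q_{\min}\ge2$. The assumption on $\mathcal M$ gives $\sum_l\beta_l\ge0$, so $0\le\alpha\le\sum_l\zeta_l\le z$.

The function $t\mapsto\|\zeta-tq\|_1$ is convex and equals $z$ at $t=0$. At $t=\sum_l\zeta_l$, it equals $\|\sum_l\zeta_l(e_l-q)\|_1\le2(1-q_{\min})z$. Hence $\|\beta\|_1\le(c-1)z$.

By (14), one of two cases holds.

- *Case 1: $\alpha\Delta_k\ge\sqrt J/c$.* Then $\Delta_k>0$, and $z\ge\alpha$ gives $c^2\Delta_k^2\ge1/N+1/|n|$. By (6), $O_k(c^2u,c^2|n|q)\ge1$.
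- *Case 2: $g\ge(1-1/c)\sqrt J$.* Then $g\ge\|\beta\|_1/(c\sqrt{|n|})$, and (15) gives $b_k\le c^2|n|$.

Giving policy 1 the allocation $c^2u$ thus proves $T^E\le c^2T^*$.

**Lower bound in Theorem 9(a).** Suppose that $q_1=q_{\min}$. Let $\beta=e_1-q$ and $v=(1,-1,\dots,-1)$, so that $\langle\beta,v\rangle=c-1$. Since $\langle\beta,\mathbf 1\rangle=0$, the function $\langle\beta,\cdot\rangle$ has a minimizer $y^\circ$ on the dispersion set.

Take $\mu_k=y^\circ-v$ for $k\ge2$, and $\mu_1=(\bar\mu_2+1)\mathbf 1$. The alternatives $y=y^\circ$ and $y=\mu_k+\mathbf 1$ show that $F_k\le|n|$ and $O_k\le|n|$. Hence $T^E\ge K-1$.

Every $y\in\mathcal M$ satisfies $\langle\beta,y-\mu_k\rangle\ge c-1$. Add this inequality to (13), and apply (12) with $\zeta=e_1$. We obtain
$$
J_k(u,pe_1)\ge\frac{c^2}{1/N(u)+1/p}.
$$
Taking $u=\sqrt K\,q$ gives $T^*\le(1+o(1))K/c^2$ as $K\to\infty$.

**Proof of Theorem 9(b).** Take $\mu_1=(1/4+2\varepsilon)\mathbf 1$ and $\mu_k=(\varepsilon,1/2+3\varepsilon)$ for $k\ge2$. The competitors are infeasible and have $O_k=0$. The alternative $(\varepsilon,1/2+\varepsilon)$ gives $F_k(n)\le(8+o(1))\varepsilon^2|n|$. Hence
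$$
T^E\ge\frac{K-1}{(8+o(1))\varepsilon^2}.
$$

If $y\in\mathcal M$ and $\bar y\ge\bar x$, then $y_1\ge\bar x-1/4$. So either $\bar x\le\bar\mu_1-\varepsilon/2$ or $y_1\ge3\varepsilon/2$. Take $u=2\varepsilon^{-2}q$ and $n_k=(12/\varepsilon,0)$. The first possibility has cost at least one by Pinsker's and Jensen's inequalities. The second has cost at least one by (5).

For small $\varepsilon$, we also have $W(u)\ge1$. Thus $T^*\le2\varepsilon^{-2}+12K/\varepsilon$, and letting $\varepsilon\to0$ proves the claim.

**Upper bound in Theorem 10.** By (14),
$$
J\ge\frac{(\alpha+z)^2}{N+|n|}\ge\frac{\|\beta\|_1^2}{N+|n|}.
$$
Give policy 1 the allocation $4(1+\sqrt K)u$. If $g\ge\sqrt J/2$, then (15) gives $b_k\le4(N+|n|)$. Otherwise $\alpha\Delta_k\ge\sqrt J/2$, so $\Delta_k\ge1/(2\sqrt N)$. By (6), the allocation $4(1+K^{-1/2})Nq$ for policy $k$ then gives $O_k\ge1$.

Summing over $k$ and using $N\le|u|$, we get
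$$
T^E\le(4K+8\sqrt K)|u|+4\sum_k|n_k|,
$$
which proves the bound.

**Lower bound in Theorem 10.** Take $q=(1/2,1/2)$. For $\eta\in(0,1)$, let $\zeta=(\eta/2,-\eta/2)$ and $\mathcal M=\{y:\langle\zeta-q,y\rangle\ge0\}$. Put $\mu_k=(1,1)$ for $k\ge2$, and $\mu_1=(2+t,2-t)$ with $t$ large. The alternatives $y=(0,0)$ and $y=(2,2)$ give $F_k\le|n|$ and $O_k\le|n|$. Hence $T^E\ge K-1$.

Every $y\in\mathcal M$ satisfies $\langle\zeta-q,y-\mu_k\rangle\ge1$. Adding (13) and applying (12) gives
$$
J_k(u,\eta q)\ge\frac4{1/N(u)+\eta}.
$$
Choose $u=q/(4-\eta)$, and take $t$ so large that $W(u)\ge1$. Then $T^*\le1/(4-\eta)+K\eta$. Letting $\eta\to0$ gives $\sup\rho\ge4(K-1)$. ∎
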